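# Simultaneous Smoothing of All Contrasts in Varying Coefficient Models With Repeated Measurements

Claude

*Autonomous unpublished manuscript*

Componentwise methods for the varying coefficient model $Y(t)=\mathbf X^T\boldsymbol\beta(t)+\epsilon(t)$ give each coefficient curve its own smoothing parameter. But the coefficients depend on how the covariates are coded, and every contrast $\mathbf c^T\boldsymbol\beta(t)$ has its own smoothness. We study whether one estimator of $\boldsymbol\beta$ can smooth all contrasts at once. The covariates are time-independent, and the visit times are independent draws from a common distribution.

Suppose that the conditional second moments of the responses have a known bound. From arbitrary pilot estimators of the contrasts, computed on other subjects, we construct a single estimator. Its root integrated squared risk in every contrast is at most that of the pilots, averaged over nearby contrasts, plus a remainder of parametric order up to a logarithm. The leading constant is one, and the dependence of the remainder on the number of covariates cannot be improved. A version holds for $L_p$ loss with $1\le p<2$.

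For $p>2$, and at a point, simultaneous adaptation can fail by a power of the sample size. For a fixed number of bounded covariates, equal numbers of uniformly distributed visits and subexponential responses, we determine up to logarithms all simultaneously attainable rates over a bounded range of Hölder classes.

KEY WORDS: Adaptive estimation; Aggregation; Longitudinal data; Minimax rates; Oracle inequality; Smoothing parameters.

## 1. INTRODUCTION

Consider $n$ independent subjects. Subject $i$ has a baseline covariate vector $\mathbf X_i\in R^{k+1}$ and responses $Y_{ij}$ at times $t_{ij}$, $1\le j\le m_i$. Write $q=k+1$, $N=\sum_i m_i$ and $m_*=\max_i m_i$. The varying coefficient model (Hastie and Tibshirani 1993; Hoover, Rice, Wu, and Yang 1998) is

$$Y_{ij}=\mathbf X_i^T\boldsymbol\beta(t_{ij})+\epsilon_{ij},\tag{1}$$

where $\boldsymbol\beta=(\beta_0,\ldots,\beta_k)^T$ and the errors have mean zero and are correlated within subjects.

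A recurring aim in this literature is to give all the curves adequate smoothing when they differ in smoothness. It led to two-step estimators (Fan and Zhang 1999, 2000), componentwise kernels (Wu and Chiang 2000) and the componentwise splines of Chiang, Rice, and Wu (2001). Minimax studies likewise assign one smoothness index to each coefficient (Klopp and Pensky 2015; Benhaddou, Chokri, and Pinschenat 2026).

In their Remark 1, Chiang et al. argued that one should smooth $\beta_0$ and $\beta_1$ directly, because smoothing their mixtures and solving for the coefficients can harm the smoother curve. That argument is symmetric. In a two-arm trial, the treated mean $\beta_0+\beta_1$ may be smooth while $\beta_0$ and $\beta_1$ are rough. Changing the reference arm, or the centering of a baseline score, changes which curves are called coefficients. Stated independently of the coding, the aim is therefore to give *every* linear combination $\mathbf c^T\boldsymbol\beta$, which we call a contrast, the smoothing it needs.

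One can smooth each contrast separately. The results are then nonlinear in $\mathbf c$, so that the estimated difference of two mean curves is not the difference of their estimates. We call a collection of estimates *coherent* if it has the form $\mathbf c^T\hat{\boldsymbol\beta}$, as every fit of (1) does. Our question is how much accuracy coherence costs.

The closest result we know is that of Matsuda (2024). In a Gaussian sequence model with quadratic loss, he showed that blockwise Efron–Morris shrinkage adapts sharply over Sobolev ellipsoids for all linear combinations. His benchmark is linear smoothing, which is not rate optimal for spatially inhomogeneous curves (Donoho and Johnstone 1998). Bickel and Ritov (2003) studied the related problem of making one curve estimator accurate for many scalar functionals. Our first procedure draws on the idea of Chernov and Vovk (2009) that a sequential predictor can compete with several experts, each under its own loss.

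Our results, under the sampling assumptions of section 3.1, have three main features.

First, coherence is nearly free under integrated squared error, whatever the smoothing method. Given a known second moment bound, pilots computed from other subjects can be reconciled into one estimator. It matches their locally averaged risks in every contrast, with leading constant one. The visit distribution and the intrasubject correlation are unknown, and $k$ and the $m_i$ may grow.

Second, lower bounds in a Gaussian submodel show that the cost in squared risk grows linearly with $k$.

Third, there is a transition at $p=2$ among the $L_p$ losses. For $p>2$, with fixed $k$, a balanced uniform design and light tails, we find the trade-off among Hölder rates up to logarithms. At a point, with a fixed number of visits, an estimator that is rate optimal for rough curves has essentially that slow rate for some contrast that is identically zero. The defect identified by Chiang et al. can thus be removed for all contrasts in integrated risk, but not in pointwise risk.

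Section 2 describes the estimators, section 3 states their risk properties and the lower bounds, and section 4 discusses their scope. Proofs are in the Appendixes.

## 2. ESTIMATION PROCEDURES

### 2.1 Standardized Contrasts

We treat the $\mathbf X_i$ and $m_i$ as fixed, with $N\ge2$, and assume that $\Sigma=N^{-1}\sum_i m_i\mathbf X_i\mathbf X_i^T$ is invertible. A contrast is standardized if $\mathbf c^T\Sigma^{-1}\mathbf c=1$. Throughout, we recode the covariates so that $\Sigma=I$. Standardized contrasts are then unit vectors, and (1) gives

$$\boldsymbol\beta(t)=N^{-1}\sum_{i,j}E(\mathbf Z_{ij}\mid t_{ij}=t),\qquad \mathbf Z_{ij}=\mathbf X_iY_{ij}.\tag{2}$$

This is the fixed-covariate form of the identity used by Chiang et al. (2001). Any univariate smoother applied to $\mathbf c^T\mathbf Z_{ij}$ estimates $\mathbf c^T\boldsymbol\beta$.

We write $F$ for the distribution of the visit times, $\|\cdot\|_p$ for the $L_p(F)$ norm and $|\cdot|$ for Euclidean length.

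### 2.2 Reconciliation of Pilot Estimators

Let $\nu$ index countably many smoothing methods or tuning parameters, with weights $\pi_\nu>0$ that sum to one. For each $\nu$ and each $\mathbf a\in R^q$ with $|\mathbf a|\le2$, let $f_{\nu,\mathbf a}$ be a pilot estimator of $\mathbf a^T\boldsymbol\beta$. The pilots are jointly measurable, and are either nonrandom or computed from other, independent subjects. We truncate them to $[-2B,2B]$, where $B$ is the bound in A2 below.

Fix $p\in[1,2]$ and $\delta\in(0,1]$. Define

$$\Lambda_\nu=q\log\frac2\delta+\log\frac1{\pi_\nu},\qquad \tau_\nu=B\Big(\frac{\Lambda_\nu}{N}\Big)^{1/2},\qquad \psi_\nu(x)=x\Big(1+\frac{x^2}{\tau_\nu^2}\Big)^{p/2-1},$$

and $\phi_\nu(x)=\int_0^x\psi_\nu(y)\,dy$. The function $\psi_\nu$ is odd and strictly increasing, and $|\psi_\nu(x)|\le|x|$. When $p=2$, $\phi_\nu(x)=x^2/2$ and the procedure does not depend on $\delta$.

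Let $\Pi$ be the distribution of $\omega=(\nu,\mathbf a)$ when $\nu$ has probabilities $\pi_\nu$ and $\mathbf a$ is independently uniform on $\{|\mathbf a|\le2\}$. Put the $N$ visits in uniformly random order, and call the $l$th one $(t_l,\mathbf Z_l)$. Set $M=\lceil N/2\rceil$, $\eta=1/(100B^2)$ and $W_0\equiv1$.

For $l=1,\ldots,M$, compute

$$\mathbf b_l(t)=\mathop{\rm argmin}_{|\mathbf b|\le2B}\int W_{l-1}(\omega)\,\phi_\nu\{f_\omega(t)-\mathbf a^T\mathbf b\}\,\Pi(d\omega),\tag{3}$$

which is unique by strict convexity. With $D_{l,\omega}=f_\omega-\mathbf a^T\mathbf b_l$, update the weights by

$$\begin{aligned}
x_l(\omega)&=\eta\,\psi_\nu\{D_{l,\omega}(t_l)\}\big\{\mathbf a^T\mathbf Z_l-\mathbf a^T\mathbf b_l(t_l)-D_{l,\omega}(t_l)/4\big\},\\
W_l(\omega)&=W_{l-1}(\omega)\{1+x_l(\omega)+x_l(\omega)^2/2\}.
\end{aligned}\tag{4}$$

The reconciled estimator is

$$\hat{\boldsymbol\beta}(t)=M^{-1}\sum_{l=1}^M\mathbf b_l(t).\tag{5}$$

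*Remark 1.* For $p=2$, (3) is a weighted least squares regression of the pilot values on their contrast vectors. A pilot tends to gain weight when the current fit does poorly in its contrast.

Related weighting schemes appear in Freund, Schapire, Singer, and Warmuth (1997), Chernov and Vovk (2009), Tosh and Hsu (2022), and Hu, Tian, and Yang (2026). Averaging successive fits is standard (e.g., Yang and Barron 1999), and the factor $1+x+x^2/2$ is from Catoni (2012). Here the experts form a continuum of contrasts and the observations are dependent. Shuffling the visits and stopping halfway handles the dependence, so that the complexity $\Lambda_\nu$ is divided by $N$ rather than by $n$.

*Remark 2.* Two codings with $\Sigma=I$ differ by an orthogonal map, and (3)–(5) commute with such maps. If the pilots come from applying the same smoothers to every contrast, the fitted mean curves therefore do not depend on the coding.

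### 2.3 A Layered Wavelet Estimator

For $p>2$ we use a second estimator, with $F$ uniform on $[0,1]$. Let $s_2$ be the largest smoothness of interest. Let $\chi_{dl}$ be the orthonormal piecewise polynomial basis of Alpert (1993), of degree at least $s_2$. Here $d\ge0$ is the resolution level, and the global polynomials are included in level 0.

Assign each visit to one of two groups by a fair coin. For each level with $2^d\le N/\log N$, let $\mathbf u_{dl}$ and $\mathbf v_{dl}$ be the sums of $2N^{-1}\mathbf Z_{ij}\chi_{dl}(t_{ij})$ over the first and second groups.

At each level, divide the vectors $\mathbf u_{dl}$ into layers as follows. Among those not yet removed, choose a basis of their span with maximal volume. Add arbitrary remaining vectors until there are $q$ or none is left, and remove this layer. By Cramer's rule, every vector present at that stage is a combination of the layer with coefficients in $[-1,1]$. Such a basis is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

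A vector in layer $r$ has one such representation from each of layers $1,\ldots,r$. Averaging them gives

$$\mathbf u_{dl}=\sum_{l'}w_{ll'}\mathbf u_{dl'},\qquad\sum_{l'}|w_{ll'}|\le q,\qquad\sum_{l'}w_{ll'}^2\le q/r.\tag{6}$$

For a tuning parameter $h\in(0,1]$, define

$$\hat{\boldsymbol\theta}_{dl}=1_{[r>h2^d]}\sum_{l'}w_{ll'}\mathbf v_{dl'},\qquad\hat{\boldsymbol\beta}^{(h)}=\sum_{d,l}\hat{\boldsymbol\theta}_{dl}\chi_{dl}.\tag{7}$$

Thus linear relations among the wavelet coefficients are learned from one group and used to average out the noise in the other.

## 3. RISK PROPERTIES

### 3.1 Assumptions

A1. The subjects are independent. Given an unobserved state $\xi_i$, the pairs $(t_{ij},Y_{ij})$, $1\le j\le m_i$, are independent and identically distributed. The conditional distribution $F$ of $t_{ij}$ depends on neither $i$ nor $\xi_i$.

A2. For a known constant $B$, $E(Y_{ij}^2\mid\xi_i,t_{ij})\le B^2$.

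A3. The number $k\ge1$ is fixed, $F$ is uniform on $[0,1]$, and $m_i\equiv m$, where $m$ may depend on $n$. For a constant $B\ge4$, $|\mathbf X_i|\le B$ and $E\{\exp(|Y_{ij}|/B)\mid\xi_i,t_{ij}\}\le2$.

Condition A1 covers a random trajectory $\mu_i(t)=E(Y_{ij}\mid\xi_i,t_{ij}=t)$ observed with measurement error. The trajectory need not be smooth. Under A2, (2) and the Cauchy–Schwarz inequality give $|\boldsymbol\beta(t)|\le B$, so truncating the pilots cannot increase their errors. Condition A3 is used only in section 3.4.

### 3.2 Oracle Inequalities

Let ${\rm avg}$ denote the uniform average over $\{\mathbf a:|\mathbf a-\mathbf c|\le\delta\}$. The local risk of the pilots is

$$R_p(\mathbf c,\nu)=\big\{E\ {\rm avg}\,\|f_{\nu,\mathbf a}-\mathbf a^T\boldsymbol\beta\|_p^p\big\}^{1/p}.$$

**Theorem 3.1.** *Suppose that A1 and A2 hold and $1\le p\le2$. For every unit vector $\mathbf c$ and every $\nu$, the estimator (5) satisfies*

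$$\big\{E\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_p^p\big\}^{1/p}\le A_pR_p(\mathbf c,\nu)+CB\Big(\frac{\Lambda_\nu+m_*}{N}\Big)^{1/2},\tag{8}$$

*where $A_2=1$, $A_p=9$ for $p<2$, and $C$ is an absolute constant. If $\mathbf c$ is a measurable function of the data, (8) holds with $qm_*$ in place of $m_*$.*

We first apply this to splines. Let $\tilde{\boldsymbol\beta}_\lambda$ be the estimator of Chiang et al. (2001), computed from other subjects with all smoothing parameters equal to $\lambda$. By linearity, $\mathbf a^T\tilde{\boldsymbol\beta}_\lambda$ is the spline that their method would give if $\mathbf a^T\boldsymbol\beta$ were coded as a coefficient and smoothed with parameter $\lambda$. Put $Q_\lambda(\mathbf a)=E\|\mathbf a^T(\tilde{\boldsymbol\beta}_\lambda-\boldsymbol\beta)\|_2^2$.

**Corollary 3.1.** *Suppose that A1 and A2 hold and that $\lambda$ ranges over at most $N$ values. There is one estimator such that, for every unit $\mathbf c$,*

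$$\big\{E\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2\big\}^{1/2}\le\min_\lambda\Big\{Q_\lambda(\mathbf c)+N^{-2}\max_{|\mathbf a|=1}Q_\lambda(\mathbf a)\Big\}^{1/2}+CB\Big(\frac{q\log N+m_*}{N}\Big)^{1/2}.$$

The minimizing $\lambda$ may differ from contrast to contrast. With nonrandom pilots, no separate sample is needed.

**Corollary 3.2.** *Suppose that A1 and A2 hold and that $F$ has a bounded density on $[0,1]$. Let $\mathcal G_1,\mathcal G_2,\ldots$ be classes of curves. Suppose that, for $0<u\le1$, $\mathcal G_r$ has a $u$-net in $L_2[0,1]$ of log cardinality at most $K_ru^{-1/s_r}$. There is one estimator such that, for every $r$ and every unit $\mathbf c$ with $\mathbf c^T\boldsymbol\beta\in\mathcal G_r$,*

$$E\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2\le C_rN^{-2s_r/(2s_r+1)}+CB^2\,\frac{q\log N+m_*}{N}.\tag{9}$$

*The constant $C_r$ depends only on $r$, $K_r$, $B$ and the density bound.*

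The list may contain Hölder and Sobolev balls, as well as bounded sets of curves of bounded variation, for which $s_r=1$ (Birman and Solomjak 1967). No smoothness is required of the other contrasts. For fixed $k$ and $m_i\equiv m$, (9) has order $(nm)^{-2s_r/(2s_r+1)}+n^{-1}$. This is the minimax rate found by Cai and Yuan (2011) for a single smooth mean curve.

*Remark 3.* The proofs use (1) only through (2). They therefore apply to the linear projection defined by (2) when the model is misspecified.

This also accommodates Gaussian trajectories. If $E\{\exp(Y_{ij}^2/\sigma^2)\mid t_{ij}\}\le2$, truncate the responses at $B=\sigma(2\log N)^{1/2}$. Then A2 holds, and by the Cauchy–Schwarz inequality each unit contrast of (2) changes by at most $2\sigma/N$.

### 3.3 The Cost of Coherence

By the *Gaussian submodel* we mean (1) with independent uniform times on $[0,1]$ and standard normal errors, independent of each other and of the times. Estimators in the lower bounds may be randomized.

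**Theorem 3.2.** *Consider the Gaussian submodel with $k\ge1$.*

*(a) Let $\delta\le2^{-8}$ and $H=k\log(1/\delta)$, and suppose that $H\max_i|\mathbf X_i|^2\le N$. There is a nonrandom family of pilots, with a single index $\nu$, that has the following property. For every estimator there are $\boldsymbol\beta$ and a unit $\mathbf c$ such that A2 holds with $B^2=2$, $R_2(\mathbf c,\nu)=0$, and*

$$E\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2^2\ge H/(32N).$$

*(b) Let $g_1,\ldots,g_k$ be bounded orthogonal curves with $\|g_l\|_2=\alpha\ge(k/N)^{1/2}$. Consider the models*

$$\boldsymbol\beta=\Big(-\sum_l\theta_lg_l,\ g_1,\ldots,g_k\Big)^T,\qquad|\boldsymbol\theta|\le1.$$

*Suppose that $E\|\hat\beta_l-g_l\|_2\le\alpha/4$ for $l=1,\ldots,k$ in all these models. Then one of them has a unit $\mathbf c$ with*

$$\mathbf c^T\boldsymbol\beta\equiv0\qquad\text{and}\qquad E\|\mathbf c^T\hat{\boldsymbol\beta}\|_2^2\ge k/(128N).$$

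Part (a) shows that the term $q\log(2/\delta)$ in (8) has the correct order when $p=2$. Part (b) involves no pilots: recovering $k$ curves forces a squared error of order $k/N$ in a contrast that vanishes.

An estimator designed for one given $\mathbf c$ does not pay this cost. By Remark 3, applied to the single covariate $\mathbf c^T\mathbf X_i$, it attains (9) with $q=1$.

### 3.4 Pointwise Risks and $L_p$ Risks With $p>2$

Fix $L>0$ and $0<s_1\le s_2$. Let $\mathcal H(s)$ be the Hölder ball on $[0,1]$ of smoothness $s$ and radius $L$. For $s\in[s_1,s_2]$, define

$$\mathcal R_p(\hat{\boldsymbol\beta},s)=\sup E\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_p.$$

The supremum is over all laws satisfying (1), A1 and A3 whose unit contrasts all lie in $\mathcal H(s_1)$, and over all unit $\mathbf c$ with $\mathbf c^T\boldsymbol\beta\in\mathcal H(s)$. Put

$$\rho_{p,h}(s)=n^{-1/2}+N^{-s/(2s+1)}+h^{s+1/p}+N^{-1/2}h^{1/p-1/2}.\tag{10}$$

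**Theorem 3.3.** *Suppose that A1 and A3 hold and $2<p\le\infty$. There is a constant $C$, depending only on $k,B,L,s_1,s_2$ and $p$, such that the following statements hold for large $n$.*

*(a) For every $h\in(0,1]$, the estimator (7) satisfies*

$$\mathcal R_p(\hat{\boldsymbol\beta}^{(h)},s)\le C(\log N)^{3/2}\rho_{p,h}(s)\quad\text{for all }s\in[s_1,s_2].$$

*(b) For every estimator $\hat{\boldsymbol\beta}$ there is an $h\in(0,1]$ such that*

$$\mathcal R_p(\hat{\boldsymbol\beta},s)\ge C^{-1}\rho_{p,h}(s)\quad\text{for all }s\in[s_1,s_2].$$

*For $p=\infty$, both statements also hold when the loss is the absolute error at a fixed $t_0\in[0,1]$.*

Up to logarithms, the worst-case risks of any estimator are therefore matched, at all $s$ at once, by a member of the one-parameter family (7). The first two terms of (10) are the usual rate for one curve. The last two are the cost of coherence, and they move in opposite directions with $h$.

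**Corollary 3.3.** *Under the conditions of Theorem 3.3, let $m$ be fixed.*

*(a) Estimators with $\mathcal R_p(\hat{\boldsymbol\beta},s)\le N^{-s/(2s+1)+o(1)}$ for every $s\in[s_1,s_2]$ exist if and only if*

$$\Big(1-\frac2p\Big)(2s_2+1)\le\min_{s_1\le s\le s_2}(2s+1)\Big(1+\frac1{ps}\Big).\tag{11}$$

*(b) Suppose that the maximal risk at $t_0$ for smoothness $s_1$ is at most $N^{-s_1/(2s_1+1)+o(1)}$. Then the maximal risk at $t_0$ over contrasts that vanish identically is at least $N^{-s_1/(2s_1+1)-o(1)}$.*

For example, when $p=4$ and $s_1=1$, simultaneous adaptation is possible exactly when $s_2\le13/4$. At a point it is impossible whenever $s_2>s_1$.

*Remark 4.* This differs from the logarithmic cost of pointwise adaptation for a single curve (see Brown and Low 1996). For fixed $m$, thresholding each contrast separately attains $(N/\log N)^{-s/(2s+1)}$ for all $s\in[s_1,s_2]$ and all $p$; see Appendix C. The polynomial loss comes from requiring the estimates to belong to one fitted model.

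## 4. DISCUSSION

In the detoxification trial analyzed by Chiang et al. (2001), the mean curve for treatment $z$ and baseline score $x$ is $\beta_0+z\beta_1+x\beta_2$. In a study of this form that satisfies A1 and A2, Corollary 3.1 gives one fit that competes with the best-tuned spline for every patient profile $(z,x)$ and for the treatment effect. Neither the reference arm nor the centering of $x$ has to be chosen well. Corollary 3.3 shows that the same guarantee cannot be given at a single time point.

Several limitations remain. The visit times are random and unrelated to the covariates, whereas Chiang et al. used a fixed time design. Direct evaluation of the integral in (3) is practical only for small $k$. The constants have not been optimized, and we report no numerical study. We do not claim that the logarithms in (9) and Theorem 3.3(a) are sharp.

## APPENDIX A: PROOFS OF THE ORACLE INEQUALITIES

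Let $\mathcal F_l$ be generated by all the states $\xi_i$, the pilots, and the labels and values of the first $l$ visits. Let $\mathcal U_l$ be the set of labels $(i,j)$ not used before step $l$. For $l\le M$ it has at least $N/2$ elements. Define

$$\boldsymbol\gamma_l(t)=|\mathcal U_l|^{-1}\sum_{(i,j)\in\mathcal U_l}\mathbf X_i\mu_i(t).$$

**Lemma A.1.** *Let $l\le M$. Given $\mathcal F_{l-1}$, the time $t_l$ has distribution $F$, and*

$$E(\mathbf Z_l\mid\mathcal F_{l-1},t_l)=\boldsymbol\gamma_l(t_l),\qquad E\{(\mathbf a^T\mathbf Z_l)^2\mid\mathcal F_{l-1},t_l\}\le2B^2|\mathbf a|^2.\tag{A.1}$$

*In particular, $|\boldsymbol\gamma_l|\le\sqrt2B$ almost everywhere. Moreover,*

$$E\|\mathbf a^T(\boldsymbol\gamma_l-\boldsymbol\beta)\|_2^2\le3B^2|\mathbf a|^2m_*/N.\tag{A.2}$$

*Proof.* Given the states, the visits are independent. The next label is uniform on $\mathcal U_l$, and its time has distribution $F$ whatever the label. This gives the conditional mean in (A.1). The second moment is at most

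$$B^2|\mathcal U_l|^{-1}\sum_im_i(\mathbf a^T\mathbf X_i)^2\le2B^2|\mathbf a|^2.$$

Given the states, $\mathbf a^T\boldsymbol\gamma_l(t)$ is the mean of a simple random sample of size at least $N/2$. The population has mean $\mathbf a^T\boldsymbol\gamma_1(t)$ and mean square at most $B^2|\mathbf a|^2$. Hence the conditional variance is at most $2B^2|\mathbf a|^2/N$.

By (2) and independence of the subjects, $\mathbf a^T\boldsymbol\gamma_1(t)$ has mean $\mathbf a^T\boldsymbol\beta(t)$ and variance at most

$$B^2N^{-2}\sum_im_i^2(\mathbf a^T\mathbf X_i)^2\le B^2|\mathbf a|^2m_*/N.$$

Adding the two variances and integrating over $t$ proves (A.2). ∎

Put $e_{l,\omega}=\mathbf a^T\boldsymbol\gamma_l-f_\omega$, so that $D_{l,\omega}+e_{l,\omega}=\mathbf a^T(\boldsymbol\gamma_l-\mathbf b_l)$. Define

$$G_l(\omega)=\int\psi_\nu(D_{l,\omega})\,(D_{l,\omega}/2+e_{l,\omega})\,dF,\qquad T=\log\int\exp\Big\{\frac\eta2\sum_{l=1}^MG_l(\omega)\Big\}\Pi(d\omega).$$

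**Lemma A.2.** *We have $Ee^T\le1$, and hence $ET_+\le1$.*

*Proof.* We drop the subscripts on $D$, $e$ and $\psi$. Note that

$$|\mathbf a^T\mathbf b_l+D/4|=|3\mathbf a^T\mathbf b_l+f_\omega|/4\le3.5B.$$

By (A.1), the last factor of $x_l$ in (4) has second moment at most $(\sqrt8+3.5)^2B^2\le50B^2$, given $\mathcal F_{l-1}$ and $t_l$. Since $\psi(D)^2\le D\psi(D)$,

$$\begin{aligned}
E(x_l\mid\mathcal F_{l-1})&=\eta\int\psi(D)\{\mathbf a^T(\boldsymbol\gamma_l-\mathbf b_l)-D/4\}\,dF,\\
E(x_l^2/2\mid\mathcal F_{l-1})&\le\frac\eta4\int D\psi(D)\,dF.
\end{aligned}\tag{A.3}$$

For almost every $t$, $\boldsymbol\gamma_l(t)$ is feasible in (3). The first-order condition for that minimum gives

$$\int W_{l-1}(\omega)\,\psi\{D(t)\}\,\mathbf a^T\{\boldsymbol\gamma_l(t)-\mathbf b_l(t)\}\,\Pi(d\omega)\le0.$$

Add the two lines of (A.3) and integrate against $W_{l-1}\,d\Pi$. It follows that $\int W_l\,d\Pi$ is a supermartingale, so $E\int W_M\,d\Pi\le1$.

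Next, $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$. Together with (A.3), this gives

$$E(W_{l-1}/W_l\mid\mathcal F_{l-1})\le1-\eta G_l\le e^{-\eta G_l}.$$

As $G_l$ is $\mathcal F_{l-1}$-measurable, $V=W_M^{-1}\exp(\eta\sum_lG_l)$ has expectation at most one for each $\omega$. Therefore

$$Ee^T=E\int(W_MV)^{1/2}\,d\Pi\le\tfrac12E\int(W_M+V)\,d\Pi\le1.$$

Finally, $T_+\le e^T$. ∎

*Proof of Theorem 3.1.* Fix $\nu$, and write $\tau=\tau_\nu$. For an array of curves $g_{l,\mathbf a}$, define the norm

$$[g]_p=\Big\{M^{-1}\sum_l{\rm avg}\,\|g_{l,\mathbf a}\|_p^p\Big\}^{1/p}.$$

Let $r=[f-\mathbf a^T\boldsymbol\beta]_p$ and $\Delta=[\mathbf a^T(\boldsymbol\gamma-\boldsymbol\beta)]_2$. Then $[e]_p\le r+\Delta$. Since the averaging ball has center $\mathbf c$, Jensen's inequality gives

$$\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_p\le[\mathbf a^T(\mathbf b-\boldsymbol\beta)]_p.\tag{A.4}$$

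The set $\{\nu\}\times\{|\mathbf a-\mathbf c|\le\delta\}$ has $\Pi$-measure $e^{-\Lambda_\nu}$. Restrict the integral defining $T$ to this set and apply Jensen's inequality again. Since $\Lambda_\nu>1/2$, we obtain, simultaneously for all $\mathbf c$,

$$\bar G:=M^{-1}\sum_l{\rm avg}\,G_l\le\frac{2(\Lambda_\nu+T)}{\eta M}\le400\tau^2(1+2T_+).\tag{A.5}$$

If $p=2$, then $2\bar G=[D+e]_2^2-[e]_2^2$. By (A.5), the right side of (A.4) is at most

$$[D+e]_2+\Delta\le r+2\Delta+C\tau(1+T_+)^{1/2}.$$

Now let $p<2$. Separating the cases $|D|\ge4|e|$ and $|D|<4|e|$ shows that

$$D\psi(D)\le4\psi(D)(D/2+e)+4e\,\psi(4e).$$

The definition of $\psi$ also gives

$$x\psi(x)\le\tau^{2-p}|x|^p,\qquad |x|^p\le\tau^p+2\tau^{p-2}x\psi(x),$$

where the second inequality follows by separating $|x|\le\tau$ and $|x|>\tau$. Combining these inequalities and integrating,

$$[D]_p^p\le\tau^p+8\tau^{p-2}\bar G+2\cdot4^p[e]_p^p.$$

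By (A.5), $[D]_p\le8[e]_p+C\tau(1+T_+)^{1/p}$. The right side of (A.4) is at most $[D]_p+r$.

In both cases we have shown that, simultaneously for all unit $\mathbf c$,

$$\|\mathbf c^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_p\le A_pr+8\Delta+C\tau(1+T_+)^{1/p}.$$

For fixed $\mathbf c$, (A.2) gives $E\Delta^2\le12B^2m_*/N$. For data-dependent $\mathbf c$, use $|\mathbf a^T(\boldsymbol\gamma_l-\boldsymbol\beta)|\le2|\boldsymbol\gamma_l-\boldsymbol\beta|$ and sum (A.2) over the coordinates. This gives $E\Delta^2\le12qB^2m_*/N$. Minkowski's inequality and Lemma A.2 complete the proof. ∎

*Proof of Corollary 3.1.* Take $p=2$, $\delta=1/N$, equal weights on the values of $\lambda$, and pilots $\mathbf a^T\tilde{\boldsymbol\beta}_\lambda$. We need only consider $\lambda$ for which $Q_\lambda$ is finite. It is then a quadratic form, and the cross term averages to zero. Hence

$${\rm avg}\,Q_\lambda(\mathbf a)\le Q_\lambda(\mathbf c)+\delta^2\max_{|\mathbf a|=1}Q_\lambda(\mathbf a).$$

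Apply (8) with $\Lambda_\nu\le3q\log N$. ∎

*Proof of Corollary 3.2.* Let $\mathcal N_r$ be a net for $\mathcal G_r$ of radius $u_r=N^{-s_r/(2s_r+1)}$. For $g\in\mathcal N_r$, take

$$\nu=(r,g),\qquad f_{\nu,\mathbf a}=g,\qquad\pi_\nu=2^{-r}/|\mathcal N_r|.$$

Set $p=2$ and $\delta=1/N$. Let $g$ be the net point nearest to $\mathbf c^T\boldsymbol\beta$, and let $K$ bound the density of $F$. Then

$$R_2(\mathbf c,\nu)\le K^{1/2}u_r+B/N,\qquad\Lambda_\nu\le q\log(2N)+r\log2+K_rNu_r^2.$$

Now (9) follows from (8). ∎

## APPENDIX B: PROOF OF THEOREM 3.2

In the Gaussian submodel, $\Sigma=I$ implies that the Kullback–Leibler divergence is

$${\rm KL}(P_{\boldsymbol\beta},P_{\boldsymbol\beta'})=\frac N2\int_0^1|\boldsymbol\beta(t)-\boldsymbol\beta'(t)|^2\,dt.\tag{B.1}$$

**Lemma B.1.** *Let $K\le k$, and let $g_1,\ldots,g_K$ and $u>0$ satisfy $Nu^2\|g_l\|_2^2\le1$. For $\boldsymbol\theta\in\{0,u\}^K$, put*

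$$\boldsymbol\beta_\theta=\Big(-\sum_l\theta_lg_l,\ g_1,\ldots,g_K,0,\ldots,0\Big)^T,\qquad\mathbf c_\theta=(1,\theta_1,\ldots,\theta_K,0,\ldots,0)^T,$$

*so that $\mathbf c_\theta^T\boldsymbol\beta_\theta\equiv0$. Let $\bar E$ denote expectation in the Gaussian submodel with $\boldsymbol\theta$ uniform. For every estimator, every seminorm $\|\cdot\|$ and every $l\le K$,*

$$\bar E\|\mathbf c_\theta^T\hat{\boldsymbol\beta}\|\ge\frac u2\Big\{\frac{\|g_l\|}2-\bar E\|\hat\beta_l-g_l\|\Big\}.\tag{B.2}$$

*Proof.* Obtain $\boldsymbol\theta'$ from $\boldsymbol\theta$ by switching coordinate $l$. Then $\mathbf c_\theta^T\hat{\boldsymbol\beta}-\mathbf c_{\theta'}^T\hat{\boldsymbol\beta}=\pm u\hat\beta_l$. This is the step that uses coherence. It gives

$$u\|g_l\|\le\|\mathbf c_\theta^T\hat{\boldsymbol\beta}\|+\|\mathbf c_{\theta'}^T\hat{\boldsymbol\beta}\|+u\|\hat\beta_l-g_l\|.$$

By (B.1) and Pinsker's inequality, the measure $P_\theta\wedge P_{\theta'}$ has mass at least $1/2$. Integrate the last display against it. Bound the first and third terms on the right using $P_\theta$, and the second using $P_{\theta'}$. Averaging over $\boldsymbol\theta$ proves (B.2). ∎

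*Proof of Theorem 3.2(a).* By a volume comparison, the unit ball of $R^k$ contains $J\ge(2\delta)^{-k}$ points at mutual distances greater than $2\delta$. Lift them to unit vectors $\mathbf c_1,\ldots,\mathbf c_J$ on a hemisphere in $R^q$. This does not decrease their distances.

Let $\alpha^2=H/(4N)$, and let $g_1,\ldots,g_J$ be distinct Rademacher functions multiplied by $\alpha$. Define the pilots by $f_{\mathbf a}=(\mathbf a^T\mathbf c_r)g_r$ when $|\mathbf a-\mathbf c_r|\le\delta$, and by zero elsewhere.

Let $P_r$ correspond to $\boldsymbol\beta=\mathbf c_rg_r$, and let $P_0$ correspond to $\boldsymbol\beta=0$. Under $P_r$ we have $R_2(\mathbf c_r,\nu)=0$. Also $|\mathbf X_i^T\boldsymbol\beta|\le1$, so A2 holds with $B^2=2$.

Let $E_r$ be the event $\|\mathbf c_r^T\hat{\boldsymbol\beta}-g_r\|_2\le\alpha/2$. The square integrable contrasts of $\hat{\boldsymbol\beta}$ form a space of dimension at most $q$. On $E_r$, the projection of $g_r$ onto this space has squared norm at least $3\alpha^2/4$. By Bessel's inequality, these squared norms sum to at most $q\alpha^2$. Thus at most $2q$ of the events occur together, and $P_0(E_r)\le2q/J$ for some $r$.

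Because $2q\le4^k$ and $\delta\le2^{-8}$, this $r$ satisfies

$$\log\{1/P_0(E_r)\}\ge H-3k\log2\ge H/2.$$

The data processing inequality and (B.1) give

$$P_r(E_r)\log\{1/P_0(E_r)\}\le{\rm KL}(P_r,P_0)+\log2=H/8+\log2\le H/4.$$

Hence $P_r(E_r)\le1/2$, and the risk in the contrast $\mathbf c_r$ is at least $\alpha^2/8=H/(32N)$. ∎

*Proof of Theorem 3.2(b).* Apply Lemma B.1 with $K=k$, $u=1/(\alpha\sqrt N)$ and the seminorm $f\mapsto|\int fg_l|/\alpha$. Here $|\boldsymbol\theta|^2\le ku^2\le1$, so the hypothesis applies. The right side of (B.2) is then at least $1/(8\sqrt N)$.

Squaring, summing over $l$, and using the Jensen and Bessel inequalities gives $\bar E\|\mathbf c_\theta^T\hat{\boldsymbol\beta}\|_2^2\ge k/(64N)$. Since $|\mathbf c_\theta|^2\le2$, normalizing $\mathbf c_\theta$ proves the claim. ∎

## APPENDIX C: PROOFS OF THEOREM 3.3 AND COROLLARY 3.3

*Proof of Theorem 3.3(a).* Level $d$ has at most $C2^d$ basis functions. They are bounded by $C2^{d/2}$ and supported on dyadic intervals of length $2^{-d}$, with boundedly many per interval. Thus

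$$\Big\|\sum_lz_l\chi_{dl}\Big\|_p\le C2^{d(1/2-1/p)}\|z\|_{\ell_p}.\tag{C.1}$$

Put $\boldsymbol\theta_{dl}=\int\boldsymbol\beta\chi_{dl}$. If $\mathbf c^T\boldsymbol\beta\in\mathcal H(s)$, Taylor's theorem and the vanishing moments give

$$|\mathbf c^T\boldsymbol\theta_{dl}|\le C2^{-d(s+1/2)}.\tag{C.2}$$

Write $\varepsilon=(\log N/N)^{1/2}$ and $\varepsilon'=(\log N/n)^{1/2}$. We claim that, outside an event of probability $O(N^{-5})$, every computed coefficient satisfies

$$\begin{aligned}
|\mathbf u_{dl}-\boldsymbol\theta_{dl}|&\le C(\varepsilon+2^{-d/2}\varepsilon'),\\
\Big|\sum_{l'}w_{ll'}(\mathbf v_{dl'}-\boldsymbol\theta_{dl'})\Big|&\le C(\varepsilon r^{-1/2}+2^{-d/2}\varepsilon'),
\end{aligned}\tag{C.3}$$

where $r$ is its layer.

To prove this, first consider the conditional means of $\mathbf u_{dl}$ and $\mathbf v_{dl}$ given the states and coins. Each is a sum of $n$ independent subject terms bounded by $C2^{-d/2}/n$, and has expectation $\boldsymbol\theta_{dl}$. By Hoeffding's inequality, each is within $C2^{-d/2}\varepsilon'$ of $\boldsymbol\theta_{dl}$, except with probability $O(N^{-6})$.

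Given the states and coins, all visits are independent. Let $g=\sum_lz_l\chi_{dl}$ for a fixed vector $z$. By A3, each coordinate of $\mathbf Z_{ij}g(t_{ij})$ has conditional absolute moment of integer order $b\ge2$ at most

$$b!\,C^b|z|^2\|g\|_\infty^{b-2}.$$

Also $\|g\|_\infty\le C2^{d/2}|z|$ and $2^d\le N/\log N$. Bernstein's inequality therefore bounds the conditionally centered group sum of $2N^{-1}\mathbf Z_{ij}g(t_{ij})$ by $C\varepsilon|z|$, except with probability $O(N^{-6})$.

Apply this to the first group with $z$ a coordinate vector. Then condition also on the first group, and apply it to the second with $z=(w_{ll'})_{l'}$. Now (6) and a union bound over the $O(N)$ coefficients prove (C.3).

By (6),

$$\sum_{l'}w_{ll'}\boldsymbol\theta_{dl'}-\boldsymbol\theta_{dl}=\sum_{l'}w_{ll'}(\boldsymbol\theta_{dl'}-\mathbf u_{dl'})-(\boldsymbol\theta_{dl}-\mathbf u_{dl}).$$

After multiplication by $\mathbf c^T$, the left side can be bounded by (C.2) and the right side by (C.3). Hence every retained coefficient satisfies

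$$|\mathbf c^T(\hat{\boldsymbol\theta}_{dl}-\boldsymbol\theta_{dl})|\le C\big\{\min(2^{-d(s+1/2)},\varepsilon)+2^{-d/2}\varepsilon'+\varepsilon r^{-1/2}\big\}.$$

Each layer has at most $q$ members. Because $p>2$, the sequence $(r^{-1/2})_{r>h2^d}$ has $\ell_p$ norm at most $C(h2^d)^{1/p-1/2}$. At most $qh2^d$ coefficients are discarded, and none is discarded when $h2^d<1$. By (C.1) and (C.2), the $L_p$ error at level $d$ is thus at most

$$C\big\{\min(2^{-ds},2^{d/2}\varepsilon)+\varepsilon'+\varepsilon h^{1/p-1/2}+2^{-ds}h^{1/p}1_{[h2^d\ge1]}\big\}.$$

The levels that are not computed contribute at most $C\varepsilon^{2s}$. Summing over levels bounds the total error by

$$C\big\{\varepsilon^{2s/(2s+1)}+(\varepsilon'+\varepsilon h^{1/p-1/2})\log N+h^{s+1/p}\big\}\le C(\log N)^{3/2}\rho_{p,h}(s).$$

Finally, $\sup_t|\hat{\boldsymbol\beta}^{(h)}(t)|\le C\sum_{i,j}|Y_{ij}|$, whose second moment is $O(N^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(N^{-3/2})$ to the risk. ∎

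For Remark 4, let $m$ be fixed and soft-threshold $\mathbf c^T\mathbf u_{dl}$ at a sufficiently large multiple of $\varepsilon$. On (C.3), the error is at most $C\min(|\mathbf c^T\boldsymbol\theta_{dl}|,\varepsilon)$. The same summation gives $C\varepsilon^{2s/(2s+1)}$.

*Proof of Theorem 3.3(b).* Write $\mathcal R(s)=\mathcal R_p(\hat{\boldsymbol\beta},s)$. Let $\mathcal R_0$ be the same supremum restricted to contrasts that vanish identically, so that $\mathcal R_0\le\mathcal R(s)$. Below, $\|\cdot\|$ is the $L_p$ norm, or the absolute value at $t_0$ in the pointwise case.

We begin with the first two terms of (10). In the Gaussian submodel with $\boldsymbol\beta=(g,0,\ldots,0)^T$, (B.1) is the divergence of ordinary Gaussian regression with $N$ observations. The classical pointwise and $L_2$ lower bounds over Hölder balls (Tsybakov 2009, secs. 2.5 and 2.6) use the model only through this divergence. Applied to a ball of sufficiently small radius, they give

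$$\mathcal R(s)\ge C^{-1}N^{-s/(2s+1)}.$$

Next take $\boldsymbol\beta\equiv(\theta,0,\ldots,0)^T$ and $\epsilon_{ij}=\xi_i$, where $\xi_i$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is Lipschitz and compactly supported. Since $\Sigma=I$ and $m_i\equiv m$, the squared Hellinger distance between the data laws at $\theta$ and $0$ is at most $Cn\theta^2$. Le Cam's two-point bound gives $\mathcal R(s)\ge C^{-1}n^{-1/2}$.

For the remaining terms, let $N^{-1/(2s+1)}\le h\le1$. Choose a smooth function $\varphi$ supported in $[-1/2,1/2]$, with $\varphi(0)=1$, and put

$$g(t)=\kappa h^s\varphi\{(t-t_0)/h\},\qquad u=(Nh^{2s+1})^{-1/2}\le1.$$

For $L_p$ loss take $t_0=1/2$. A sufficiently small constant $\kappa$ ensures, uniformly in $s$ and $h$, that

$$2g\in\mathcal H(s)\cap\mathcal H(s_1),\qquad2B\|g\|_\infty\le1,\qquad Nu^2\|g\|_2^2\le1.$$

Both models of Lemma B.1 with $K=1$ then belong to the class defining $\mathcal R$. Moreover, $\|g\|\ge C^{-1}h^{s+1/p}$.

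By (B.2), either $\bar E\|\hat\beta_1-g\|\ge\|g\|/4$ or $\bar E\|\mathbf c_\theta^T\hat{\boldsymbol\beta}\|\ge u\|g\|/8$. Since $|\mathbf c_\theta|\le\sqrt2$, there is a constant $c_0>0$ such that

$$\mathcal R(s)\ge c_0h^{s+1/p}\qquad\text{or}\qquad\mathcal R_0\ge c_0N^{-1/2}h^{1/p-1/2}.\tag{C.4}$$

It remains to choose one $h$ for all $s$. If $\mathcal R_0=\infty$, there is nothing to prove. If $\mathcal R_0<c_0N^{-1/2}$, take $h=1$. Then (C.4) gives $\mathcal R(s)\ge c_0\ge c_0\rho_{p,1}(s)/4$.

Otherwise, define $h\in(0,1)$ by

$$c_0N^{-1/2}h^{1/p-1/2}=2\mathcal R_0.$$

The last term of (10) is then at most $2\mathcal R(s)/c_0$, and the second alternative in (C.4) is false. If $h\ge N^{-1/(2s+1)}$, the first alternative bounds the third term of (10). If $h<N^{-1/(2s+1)}$, the third term is smaller than the second. Thus all four terms are at most $C\mathcal R(s)$. ∎

*Proof of Corollary 3.3.* Let

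$$x_*=\max_{s_1\le s\le s_2}\frac{s}{(2s+1)(s+1/p)}.$$

Condition (11) is equivalent to $x_*(1/2-1/p)\le1/(4s_2+2)$. If it holds, $h=N^{-x_*}$ makes every term of (10) of order at most $N^{-s/(2s+1)}$, and Theorem 3.3(a) applies.

Conversely, suppose that the stated rates are attained, and take $h$ from Theorem 3.3(b). The third term of (10), at a value of $s$ attaining $x_*$, forces $h\le N^{-x_*+o(1)}$. The fourth term, at $s=s_2$, then forces (11). This proves (a).

For (b), apply the pointwise form of (C.4) with $s=s_1$ and $h=N^{-x}$, where $0<x<1/(2s_1+1)$. The first alternative fails for large $N$, so $\mathcal R_0\ge c_0N^{-(1-x)/2}$. Let $x$ increase to $1/(2s_1+1)$. ∎
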